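# The Volume Bound: Finding the Least κ-Stable Dimension of a Decoder Using Convex Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware peptide design explores a latent space along the singular directions of the decoder Jacobian whose singular values exceed $\sqrt\kappa$. Their number, the $\kappa$-stable dimension, has been read as evidence of low-dimensional structure. We determine how far it can be lowered by an arbitrarily small change in the decoder's outputs. Let $F$ be a smooth, probability-valued decoder with bounded first and second derivatives, and let $\Lambda>\sqrt\kappa$ bound its Jacobian norm. Among smooth decoders that obey the same bound and approximate $F$ arbitrarily well in the uniform norm, the least possible maximum of the $\kappa$-stable dimension is exactly

$$
\left\lceil\ \sup_z\ \frac{\sum_j\log_+\big(\sigma_j(J_F(z))/\sqrt\kappa\big)}{\log(\Lambda/\sqrt\kappa)}\ \right\rceil .
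$$

The lower bound is a classical volume argument. Our contribution is a matching construction that is smooth and valid at **every** latent point, whereas the theory of prescribed singular values gives Lipschitz maps and control almost everywhere. With any slack in the constraints, the construction is a latent diffeomorphism close to the identity. It preserves the decoder geometry up to isometry and, under a Gaussian prior, changes the generated distribution arbitrarily little in total variation. The main tool is an almost 1-Lipschitz diffeomorphism whose derivative is negligible outside small, disjoint islands.

## 1 Introduction

Local search in a latent space begins with a choice of directions. PepCompass (Możejko et al., 2025) keeps the singular directions of the decoder Jacobian that lie above a threshold, and organizes them into a union of $\kappa$-stable Riemannian manifolds. The number of retained directions is the dimension in which its sampler SORBES walks. It is also the number of tangent vectors from which its procedure MUTANG proposes mutations. For two peptide models with 64 latent coordinates and $\kappa=10^{-8}$, this number was below 64 at all 1,000 tested points. The authors take this as a sign that the decoders have captured lower-dimensional structure.

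Two questions follow. How much further could the dimension be reduced by another decoder with practically the same outputs? And what does a low value imply about those outputs?

Volume gives one obstruction. A map that stretches $k$ directions by at most $\Lambda$, and all others by at most $\sqrt\kappa$, multiplies $j$-dimensional volume by at most $\Lambda^k\kappa^{(j-k)/2}$ for $j\ge k$. This **volume bound** survives uniform limits. We show that, for smooth decoders with bounded first and second derivatives, there is no other obstruction.

The difficulty is smoothness. The same product inequalities govern the construction of Lipschitz maps with prescribed singular values almost everywhere (Dacorogna & Marcellini, 1999; see Appendix A for related work). Those maps alternate between different Jacobians on fine layers, and mollifying an interface can restore the singular values that the layers removed. For example, two strong opposite shears each have a tiny singular value, but their average is the identity. A union of $\kappa$-stable manifolds requires a smooth decoder and has a chart at every latent point, so the interfaces cannot be ignored.

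We remove them with **island maps**. These diffeomorphisms are close to the identity and stretch almost nothing, yet have negligible derivative outside a family of small, separated sets. On each island we can insert layers independently, and the transitions between islands are then harmless. We call this step **island lamination**.

The resulting threshold is exact. Consider a decoder that embeds a 64-dimensional latent ball isometrically, and let $\kappa=10^{-8}$. If the Lipschitz constant may grow by 16%, there are arbitrarily accurate reparametrizations whose $\kappa$-stable dimension is below 64 throughout the ball. If it may grow by only 15%, no sufficiently accurate approximation has this property.

## 2 Methods

### 2.1 Background

A decoder is a map $F:\mathbb R^d\to\mathbb R^N$ with $N\ge d$. For peptides, its values lie in a product of probability simplices, one for each position. We call $F$ *regular* if it is $C^\infty$ and its first and second derivatives are bounded. Throughout, $\Omega\subseteq\mathbb R^d$ is a nonempty open set, possibly all of $\mathbb R^d$. Matrix norms are operator norms, and $\log_+x=\log\max(x,1)$.

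**The κ-stable dimension.** Write $\sigma(A)=(\sigma_1(A),\dots,\sigma_d(A))$ for the singular values of $A$ in nonincreasing order, and put

$$
\pi_j(A)=\sigma_1(A)\cdots\sigma_j(A).
$$

Fix $\kappa>0$ and set $\tau=\sqrt\kappa$. Following Appendix C of Możejko et al. (2025), define

$$
k_F^\kappa(z)=\#\{j:\sigma_j(J_F(z))>\tau\}.
$$

Their main text places the threshold at $\kappa$ instead, which changes only the value of $\tau$.

**Profiles.** A *profile* is a bounded Lipschitz map $s:\Omega\to\mathbb R^d$ with $s_1\ge\dots\ge s_d$ and $\inf_\Omega s_d>0$. It specifies a ceiling for each singular value. For $\Lambda>\tau$, the constraints $\|J_F\|\le\Lambda$ and $k^\kappa_F\le k$ correspond to the constant profile

$$
s=(\underbrace{\Lambda,\dots,\Lambda}_{k},\underbrace{\tau,\dots,\tau}_{d-k}).\tag{1}
$$

We call $\Lambda$ the *Lipschitz budget*.

### 2.2 The volume bound

A small perturbation can destroy an individual singular value, but it cannot make a product $\pi_j$ small throughout a ball.

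**Lemma 2.1.** *Let $\sigma_j(A)>0$. Let $F'$ be Lipschitz on the closed ball $B(z,r)$, and suppose that $|F'(z+x)-y_0-Ax|\le e$ for $|x|\le r$, where $e<r\sigma_j(A)$. Then*

$$
\operatorname*{ess\,sup}_{B(z,r)}\ \pi_j(J_{F'})\ \ge\ \Big(1-\frac{e}{r\sigma_j(A)}\Big)^{j}\pi_j(A).
$$

This is a quantitative form of a classical fact about minors. A proof is included in Appendix B.

### 2.3 Island maps

A closed set is *$r$-scattered* if it is a union of compact sets, called *islands*, that have diameter at most $r$ and whose mutual distances are bounded below by a positive constant. Closed subsets of $r$-scattered sets are $r$-scattered. A map $\chi:\mathbb R^d\to\mathbb R^d$ is called *periodic* if $\chi-\mathrm{id}$ is $\mathbb Z^d$-periodic.

**Theorem 2.2.** *For all $\beta,\delta,r>0$ there is a periodic $C^\infty$ diffeomorphism $\chi$ of $\mathbb R^d$ such that*

$$
|\chi-\mathrm{id}|\le r,\qquad \|J_\chi\|\le1+\beta,\qquad \det J_\chi>0,\tag{2}
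$$

*and the set $\{z:\|J_\chi(z)\|\ge\delta\}$ is $r$-scattered.*

The proof is in Appendix C. The idea is to flatten one coordinate function $u$ at a time. Compressing thin neighbourhoods of many level sets of $u$ removes its gradient there at almost no cost elsewhere. However, these level sets only cut space into slabs. We therefore also use the level sets of $d$ slightly tilted functions. They are almost parallel to those of $u$, so the same compression works, and together the $d+1$ families enclose small cells.

### 2.4 Island lamination

Consider pairs $(s,A)\in\mathbb R^d\times\mathbb R^{N\times d}$. A set $R$ of pairs is *solid* if it is open and

$$
(s,A)\in R,\quad C\in\mathbb R^{d\times d},\quad\|C\|\le1\qquad\Longrightarrow\qquad(s,AC)\in R.
$$

A pair $(s,A)$ *splits in $R$* if there are $w\in\mathbb R^N$, a unit vector $\nu\in\mathbb R^d$ and numbers $t_-<0<t_+$ such that

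$$
(s,A_\pm)\in R,\qquad A_\pm=A+t_\pm w\nu^\top .
$$

The splitting is a *shear* if $w=Ac$ for some $c\perp\nu$. We allow $w=0$. Finally, a smooth map $F$ is *$(M,\ell)$-bounded* if $\|J_F\|\le M$ and $\|D^2F\|\le M/\ell$ on $\mathbb R^d$.

**Proposition 2.3.** *Let $R$ be solid, let $Q$ be a compact set of pairs that split in $R$, and let $M,\eta>0$. There are a compact set $Q'\subset R$ and a number $M'\ge M$ such that the following holds for every $\ell>0$.*

*Suppose that $F$ is $(M,\ell)$-bounded, that $s:\Omega\to\mathbb R^d$ is $(M/\ell)$-Lipschitz, and that $(s,J_F)\in Q$ on $\Omega$. Then there is an $(M',\ell)$-bounded map $F'$ with $|F'-F|\le\ell$ and $(s,J_{F'})\in Q'$ at every point of $\Omega$.*

*If every pair in $Q$ has a shear splitting in $R$, one can take $F'=F\circ\varphi$, where $\varphi$ is a smooth diffeomorphism with $|\varphi-\mathrm{id}|\le\ell$ and $0<\det J_\varphi\le1+\eta$.*

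The proof is in Appendix D. The splittings need not depend continuously on the pair. This matters because ours use singular vectors, which in general cannot be chosen continuously where singular values cross.

## 3 Results

The statements in this section are proved in Appendix E.

### 3.1 Attainable singular values

**Theorem 3.1.** *Let $F$ be a regular decoder and $s$ a profile. Consider the condition*

$$
\pi_j(J_F(z))\le s_1(z)\cdots s_j(z)\qquad\text{for all }z\in\Omega,\ 1\le j\le d.\tag{V}
$$

*(i) Suppose that locally Lipschitz maps $F_n$ converge to $F$ locally uniformly on $\Omega$, and that $\sigma_j(J_{F_n})\le(1+\eta_n)s_j$ almost everywhere for all $j$, where $\eta_n\to0$. Then (V) holds.*

*(ii) Suppose that (V) holds. For each $\eta>0$ there is a constant $K$ such that, for every $r\in(0,1]$, some $C^\infty$ diffeomorphism $\varphi$ of $\mathbb R^d$ satisfies*

$$
|\varphi-\mathrm{id}|\le r,\qquad 0<\det J_\varphi\le1+\eta,\qquad\|D^2(F\circ\varphi)\|\le K/r,
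$$

*and the decoder $F'=F\circ\varphi$ is regular and obeys*

$$
\sigma_j(J_{F'}(z))\le(1+\eta)s_j(z)\qquad\text{for all }z\in\Omega,\ 1\le j\le d.\tag{3}
$$

*(iii) Fix $\eta>0$ and suppose that $F$ itself violates (3). Then there is $c>0$ such that, for all small $r$, every $C^2$ map $F'$ that obeys (3) and has $|F'-F|\le r$ on $\Omega$ satisfies $\sup_\Omega\|D^2F'\|\ge c/r$.*

Thus smooth reparametrizations constrained at every point approximate the same regular decoders as arbitrary Lipschitz maps constrained almost everywhere. For fixed $\eta$, the second derivatives in our construction also have the optimal order in the approximation error.

### 3.2 The least κ-stable dimension

For $\Lambda>\tau$, define

$$
k_\Lambda(F)=\sup_{z\in\Omega}\ \frac{\sum_{j=1}^d\log_+\big(\sigma_j(J_F(z))/\tau\big)}{\log(\Lambda/\tau)} .
$$

**Theorem 3.2.** *Let $F$ be a regular decoder with values in a bounded convex set $\Delta$. Let $\Lambda>\tau$, suppose that $\|J_F\|\le\Lambda$ on $\Omega$, and let $k\in\{0,\dots,d\}$. The following are equivalent.*

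*(a) $F$ is a uniform limit of regular $\Delta$-valued decoders $F'$ that satisfy $\|J_{F'}\|\le\Lambda$ and $k^\kappa_{F'}\le k$ at every point of $\Omega$.*

*(b) $k\ge k_\Lambda(F)$.*

*If $k>k_\Lambda(F)$ and $\sup_\Omega\|J_F\|<\Lambda$, the approximations can be taken to be $F\circ\varphi$, where $\varphi$ is a diffeomorphism with $|\varphi-\mathrm{id}|\le r$ and $0<\det J_\varphi\le1+\eta$, for arbitrarily small $r$ and $\eta$.*

The numerator of $k_\Lambda(F)$ is the rate assigned by reverse water-filling, at level $\kappa$, to a Gaussian source whose covariance is the pullback metric $J_F^\top J_F$ (Cover & Thomas, 2006). Among regular decoders within the budget, a bound on this rate is all that survives of a bound on the $\kappa$-stable dimension under uniform approximation.

If $F$ is an isometric embedding on $\Omega$ and $\tau<1$, then dimension at most $k$, for $1\le k\le d$, is attainable exactly when

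$$
\Lambda\ge\kappa^{-(d-k)/(2k)}.
$$

Table 1 evaluates this at the parameters of the dimension experiment of Możejko et al. (2025). Such decoders exist when $\Omega$ is a small ball, since the probability space for 25 positions and 21 tokens has dimension 500.

**Table 1.** Least Lipschitz budget for an isometric decoder with $d=64$ and $\kappa=10^{-8}$.

| Bound $k$ on the $\kappa$-stable dimension | 63 | 56 | 48 | 32 |
|---|---|---|---|---|
| Least $\Lambda$ | $10^{4/63}\approx1.157$ | $10^{4/7}\approx3.73$ | $10^{4/3}\approx21.5$ | $10^4$ |

### 3.3 Effect on the generated distribution

The decoders $F$ and $F\circ\varphi$ have the same image, and $\varphi$ is an isometry between their pullback metrics. Our reparametrizations also nearly preserve the standard Gaussian prior $\gamma$.

**Corollary 3.3.** *Assume (V), and let $\varphi_n$ be given by Theorem 3.1(ii) with $\eta_n,r_n\to0$.*

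*(i) For $Z\sim\gamma$, the law of $F(\varphi_n(Z))$ converges to that of $F(Z)$ in total variation.*

*(ii) If (V) is an equality for $j=d$ throughout $\Omega$, then $\sigma(J_{F\circ\varphi_n})\to s$ in $\gamma$-measure on $\Omega$.*

For example, suppose that $\inf_\Omega\sigma_d(J_F)>0$, so that the decoded set is an immersed manifold of full dimension $d$. Fix $1\le k<d$ and a small $b>0$, and put

$$
s_1=\dots=s_k=\big(\pi_d(J_F)/b^{d-k}\big)^{1/k},\qquad s_{k+1}=\dots=s_d=b.
$$

Once $b\le\inf_\Omega\sigma_d(J_F)$ and $\inf_\Omega s_1\ge\sup_\Omega\|J_F\|$, this is a profile satisfying (V), with equality for $j=d$. So, if the Lipschitz budget is large enough, the same manifold can be given $\kappa$-stable dimension exactly $k$, with an arbitrarily wide spectral gap, outside a subset of $\Omega$ of arbitrarily small prior probability.

### 3.4 Other constraints on the Jacobian

The method extends beyond singular values. Recall that the *lamination convex hull* $U^{lc}$ of a set of matrices is obtained by repeatedly adding the segments between matrices whose difference has rank one.

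**Theorem 3.4.** *Let $U\subset\mathbb R^{N\times d}$ be open and closed under right multiplication by matrices of norm at most one. If $F$ is regular and $J_F(\Omega)$ lies in a compact subset of $U^{lc}$, then $F$ is a uniform limit of smooth maps whose Jacobian belongs to $U$ at every point of $\Omega$.*

Openness alone would not suffice. If $U$ consists of two small balls around rank-one connected matrices, a smooth solution on a connected domain must keep its Jacobian in one of them.

## Conclusions

For a regular, probability-valued decoder within a Lipschitz budget $\Lambda$, arbitrarily small changes in the outputs can bring the $\kappa$-stable dimension down to at most $\lceil k_\Lambda(F)\rceil$ everywhere, and no smaller uniform bound is attainable. A low value, even at every latent point, therefore does not by itself imply that the decoded manifold has low dimension. It should be read together with the size of the retained singular values.

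These are existence results. We do not claim that training produces such decoders, and the results do not bear on the laboratory findings of PepCompass. We have not estimated the constant $K$ in Theorem 3.1. Our upper bounds on singular values hold everywhere, while the matching lower bounds in Corollary 3.3 hold only in measure.

## Impact Statement

This is a theoretical study of a dimension diagnostic for generative models. It uses no data and proposes no biological sequences.

## A Related work

**Latent geometry and dimension estimates.** Możejko et al. (2025) truncate the pullback metric studied by Arvanitidis et al. (2018). Jacobian spectra are also used to estimate dimension in normalizing flows (Horvat & Pfister, 2022; Kamkari et al., 2024). Schulte & Rügamer (2026) identify failures of nearest-neighbour dimension estimators. It is well known that a distribution does not determine its latent coordinates (Hyvärinen & Pajunen, 1999). We determine exactly which ceilings on the spectrum are attainable when the decoder is also fixed pointwise up to an arbitrarily small error.

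**Prescribed singular values.** The closest earlier work is that of Dacorogna & Tanteri (1998) and Dacorogna & Marcellini (1999). They describe the rank-one convex hull of square matrices with given singular values by the product inequalities in (V), and construct Lipschitz solutions almost everywhere. Croce et al. (2016) treat rectangular matrices with equal singular values, and Müller & Šverák (1999) incorporate determinant constraints. Faraco et al. (2016) construct Sobolev homeomorphisms with low rank almost everywhere. The necessity of (V) follows from the weak continuity of minors (see Ball, 1977). We claim neither these inequalities nor their necessity as new. To our knowledge, their sufficiency for smooth approximation with control at every point is new, as are Theorems 2.2 and 3.4.

**Smooth convex integration.** The oscillation in Appendix D is a one-dimensional convex integration in the sense of Gromov (1986). That theory gives smooth solutions of open relations from a formal solution together with a continuous choice of convex decompositions (Spring, 1998). For ample relations such a choice is automatic, but our bounded relations are not ample. Island maps remove the need for the choice when the relation is solid.

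**Maps with small derivatives.** Theorem 2.2 is in the spirit of Whitney (1935), who built a function that varies along a connected set of critical points. Coordinate-by-coordinate squashing by Lipschitz perturbations appears in Bate (2020) and Takáč (2026), for sets that lack curves in some directions. Goldstein & Hajłasz (2018) show that exact rank constraints can obstruct smoothing. Two elementary ingredients below are also standard. The merging of islands is the union argument from asymptotic dimension (Bell & Dranishnikov, 2001), and the transfers in Appendix E are multiplicative reversals of those of Hardy et al. (1934).

## B Proof of Lemma 2.1

Let the columns of $U$ and $V$ be the first $j$ left and right singular vectors of $A$. Put $\Sigma=\operatorname{diag}(\sigma_1(A),\dots,\sigma_j(A))$, so that $U^\top A=\Sigma V^\top$. For a small vector $\xi$ orthogonal to the columns of $V$, set $r'=(r^2-|\xi|^2)^{1/2}$ and define

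$$
h(x)=\Sigma^{-1}U^\top\big(F'(z+\xi+Vx)-y_0\big),\qquad x\in\mathbb R^j,\ |x|\le r'.
$$

Then $|h(x)-x|\le e':=e/\sigma_j(A)$. If $|y|\le r'-e'$, the map $x\mapsto y+x-h(x)$ sends the ball of radius $r'$ into itself. By Brouwer's theorem it has a fixed point, so $y$ lies in the image of $h$. The area formula now gives

$$
\operatorname{ess\,sup}|\det J_h|\ge(1-e'/r')^j.
$$

Let $P$ be the essential supremum in the lemma. By the theorems of Rademacher and Fubini, for almost every $\xi$ and almost every $x$,

$$
|\det J_h|=\frac{|\det(U^\top J_{F'}V)|}{\pi_j(A)}\le\frac{P}{\pi_j(A)}.
$$

Let $\xi\to0$ through such values. When $j=d$, simply take $\xi=0$. ∎

## C Proof of Theorem 2.2

### C.1 Flattening one coordinate

**Lemma C.1.** *Let $u:\mathbb R^d\to\mathbb R$ be smooth, and suppose that $u(z)-z_i$ is $\mathbb Z^d$-periodic for some $i$. For all $\beta,\delta,r>0$ there is a periodic smooth diffeomorphism $\chi$ satisfying (2) for which $\{|\nabla(u\circ\chi)|\ge\delta\}$ is $r$-scattered.*

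*Proof.* We may assume $\beta\le1/2$. Let $g=\nabla u$ and $g_{\max}=\max|g|>0$. Choose a smooth $\mathbb Z^d$-periodic function $\omega$ with values in $[0,1]$ that vanishes where $|g|\le\delta/4$ and equals $1$ where $|g|\ge\delta/2$. Put

$$
X=\omega g/|g|^2,\qquad \Pi=Xg^\top,
$$

with $X=0$ where $g=0$. Both are smooth. The matrix $\Pi$ is symmetric, its eigenvalues lie in $[0,1]$, and $\Pi g=\omega g$.

**The compression factor.** Choose a smooth 1-periodic function $h:\mathbb R\to(0,1]$ with

$$
h(0)\le\frac{\delta}{4g_{\max}},\qquad\int_0^1(1-h)\le\frac{\beta}{4(d+1)}.
$$

For $\theta=(\theta_0,\dots,\theta_d)\in\mathbb R^{d+1}$ and $\mathbf 1=(1,\dots,1)$, define

$$
H(\theta)=\prod_{j=0}^dh(\theta_j),\qquad a(\theta)=\frac{H(\theta)}{\int_0^1H(\theta+x\mathbf 1)\,dx}.
$$

Since $1-H\le\sum_j(1-h(\theta_j))$, the denominator is at least $1-\beta/4$. Hence

$$
0<\min a\le a\le1+\beta/2,\qquad a(\theta)\le\frac{\delta}{2g_{\max}}\ \text{ if some }\theta_j\in\mathbb Z.\tag{4}
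$$

The denominator is constant in the direction $\mathbf 1$, so $\int_0^1a(\theta+x\mathbf 1)\,dx=1$. Integration by parts then shows that the smooth $\mathbb Z^{d+1}$-periodic function

$$
\rho(\theta)=\int_0^1x\,\big(a(\theta+x\mathbf 1)-1\big)\,dx
$$

satisfies $\sum_{j=0}^d\partial_j\rho=a-1$.

**The diffeomorphism.** For a large integer $n$, set

$$
\theta_0(z)=n^2u(z),\qquad\theta_j(z)=n^2u(z)+nz_j\quad(1\le j\le d),
$$

$$
\chi(z)=z+n^{-2}\rho(\theta(z))X(z).
$$

An integer translation of $z$ changes each $\theta_j$ by an integer, so $\chi$ is periodic. Uniformly in $z$,

$$
\chi(z)-z=O(n^{-2}),\qquad J_\chi=I+(a(\theta)-1)\Pi+O(n^{-1}).\tag{5}
$$

The matrix $I+(a-1)\Pi$ is symmetric, with eigenvalues between $\min a$ and $1+\beta/2$. For large $n$, therefore, the symmetric part of $J_\chi$ is uniformly positive definite and (2) holds. In particular, $\chi$ is an injective local diffeomorphism. It is proper because $\chi-\mathrm{id}$ is bounded, so it is also surjective.

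**The islands.** Let $W=\{z:\theta_j(z)\in\mathbb Z\text{ for some }j\}$. By (5),

$$
\nabla(u\circ\chi)=J_\chi^\top\,(g\circ\chi)=\big(1+(a-1)\omega\big)g+O(n^{-1}).
$$

Where $|g|<\delta/2$, the main term has norm at most $5\delta/8$. At the remaining points of $W$ it equals $ag$, which has norm at most $\delta/2$ by (4). So for large $n$, the set $S=\{|\nabla(u\circ\chi)|\ge\delta\}$ is disjoint from $W$. Both sets are closed and invariant under $\mathbb Z^d$, so they are at positive distance.

Partition $S$ into the closed sets

$$
S_m=\{z\in S:m_j\le\theta_j(z)\le m_j+1\text{ for }0\le j\le d\},\qquad m\in\mathbb Z^{d+1}.
$$

A segment joining two different sets $S_m$ crosses $W$, so these sets are uniformly separated. Since $nz_j=\theta_j-\theta_0$, each has diameter at most $2\sqrt d/n$. This is at most $r$ for large $n$. ∎

### C.2 Flattening all coordinates

We prove the following by induction on $i\le d$. For all $\beta,\delta,r>0$ there is a periodic smooth diffeomorphism $\chi=(\chi_1,\dots,\chi_d)$ satisfying (2) for which

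$$
S=\{z:|\nabla\chi_l(z)|\ge\delta\text{ for some }l\le i\}
$$

is $r$-scattered. For $i=0$, take the identity.

For the inductive step, choose $\beta'\in(0,1]$ with $(1+\beta')^2\le1+\beta$. Let $\chi'$ and $S'$ be given by the case $i-1$ with parameters $(\beta',\delta/2,r/2)$. Choose $0<\varepsilon\le r/12$ such that the islands of $S'$ are at least $7\varepsilon$ apart. Apply Lemma C.1 to $u=\chi'_i$ with parameters $(\beta',\delta,\varepsilon)$, obtaining $\chi''$ and an $\varepsilon$-scattered set $S''$. The map $\chi=\chi'\circ\chi''$ is periodic and satisfies (2).

If $|\nabla\chi_i(z)|\ge\delta$, then $z\in S''$. If $|\nabla\chi_l(z)|\ge\delta$ for some $l<i$, then $\|J_{\chi''}\|\le2$ gives $\chi''(z)\in S'$, so $z$ is within $\varepsilon$ of $S'$. Thus $S$ lies in the union of $S''$ and the closed $\varepsilon$-neighbourhood of $S'$.

To see that this union is $r$-scattered, take the closed $\varepsilon$-neighbourhood of each island of $S'$. Attach to it the finitely many islands of $S''$ at distance at most $\varepsilon$ from it. The resulting compact set lies within $3\varepsilon$ of the original island. These sets therefore have diameter at most $r/2+6\varepsilon\le r$ and are at least $\varepsilon$ apart. Each unattached island of $S''$ is more than $\varepsilon$ from the neighbourhoods, and is uniformly separated from the other islands of $S''$. This completes the induction.

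Finally, $\|J_\chi\|\le\sqrt d\max_l|\nabla\chi_l|$. The case $i=d$, with $\delta/\sqrt d$ in place of $\delta$, proves the theorem. ∎

## D Proof of Proposition 2.3

Replacing $F$, $s$ and $\Omega$ by $F(\ell\,\cdot)/\ell$, $s(\ell\,\cdot)$ and $\Omega/\ell$, we may assume $\ell=1$. We treat the general case and the shear case together. The distance between pairs is $\max(|s-s'|,\|A-A'\|)$.

**Finitely many splittings.** For each $x=(s_x,A)\in Q$, fix a splitting, choosing a shear in the shear case. Put $L_x=2+2|c|\max|t_\pm|$ in the shear case and $L_x=1$ otherwise. The set

$$
Y_x=\{(s_x,A_\pm C):\|C\|\le1\}
$$

is compact, lies in $R$, and contains $(s_x,0)$. Choose $e_x>0$ such that its closed $2e_x$-neighbourhood lies in $R$. Take a finite set $Q_0\subset Q$ such that the balls of radius $e_x/L_x$ around $x\in Q_0$ cover $Q$. Let $Q'$ be the union, over $x\in Q_0$, of the closed $2e_x$-neighbourhoods of $Y_x$.

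Let $\beta\in(0,1/2)$ be small. Below, the constants in $O(\cdot)$ depend only on $M$ and on the data attached to $Q_0$.

**The oscillations.** For each $x\in Q_0$ we construct smooth 1-periodic functions $a$ and $t$ with

$$
\beta\le a\le1+\beta,\qquad t_-\le t\le t_+,\qquad\int_0^1a=1,\qquad\int_0^1at=0,
$$

$$
a=\beta\quad\text{wherever }t\notin\{t_-,t_+\}.\tag{6}
$$

Divide $\mathbb R/\mathbb Z$ into two arcs $I_\pm$ whose lengths satisfy $|I_+|t_++|I_-|t_-=0$. Choose smooth functions $0\le a_\pm\le1+\beta$, compactly supported in the interiors of $I_\pm$, with $\int a_\pm=|I_\pm|$. Obtain $t$ by mollifying the step function that equals $t_\pm$ on $I_\pm$, with a kernel so narrow that $t=t_\pm$ on the support of $a_\pm$. Then $\int t=0$, and $a=\beta+(1-\beta)(a_++a_-)$ has the required properties. Let $p$ and $q$ be periodic primitives of $a-1$ and $at$.

**The islands.** Apply Theorem 2.2 with $\delta=r=\beta$. Call the resulting map $\chi$, and let $S_i$ be the islands of $S=\{\|J_\chi\|\ge\beta\}$. The inverse of a periodic diffeomorphism is Lipschitz, so the sets $\chi(S_i)$ are uniformly separated. By mollifying the indicators of small neighbourhoods of these sets, we obtain smooth cutoffs $\zeta_i$ with values in $[0,1]$. They equal $1$ near $\chi(S_i)$, have uniformly separated supports, and have derivative bounds independent of $i$.

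For each island that meets $\Omega$, pick $z_i\in S_i\cap\Omega$ and a point $x=x_i\in Q_0$ within $e_x/L_x$ of $(s(z_i),J_F(z_i))$. The sums below run over these islands, and the $i$-th term uses the data $A,w,c,\nu,p,q$ of $x_i$.

**The new decoder.** In the general case, set

$$
G(y)=F(y)+\frac1n\sum_i\zeta_i(y)\big[p(n\nu\cdot y)A\nu+q(n\nu\cdot y)w\big].
$$

For large $n$ we have $|G-F|\le\beta$ and $\|J_G\|=O(1)$.

In the shear case, set $G=F\circ\psi$, where

$$
\psi(y)=y+\frac1n\sum_i\zeta_i(y)\big[p(n\nu\cdot y)\nu+q(n\nu\cdot y)c\big].
$$

On the support of $\zeta_i$, put

$$
T=I+\zeta_i\big[(a-1)\nu+at\,c\big]\nu^\top,
$$

with $a$ and $t$ evaluated at $n\nu\cdot y$. The difference $J_\psi-T$ tends to zero uniformly as $n\to\infty$, and it vanishes on $\chi(S_i)$. We have $\|T\|\le L_{x_i}$. Since $c\perp\nu$,

$$
\det T=1+\zeta_i(a-1)\in[\beta,1+\beta].
$$

For large $n$ it follows that $0<\det J_\psi\le1+2\beta$, $\|J_\psi\|=O(1)$ and $|\psi-\mathrm{id}|\le\beta$. Thus $\psi$ is a proper local diffeomorphism of $\mathbb R^d$, hence a covering map, hence a diffeomorphism. Again $\|J_G\|=O(1)$.

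In both cases, fix such an $n$ and define $F'=G\circ\chi$.

**Points outside the islands.** If $z\in\Omega\setminus S$, then $\|J_{F'}(z)\|=O(\beta)$. Some $x\in Q_0$ satisfies $|s(z)-s_x|\le e_x$. So for small $\beta$, the pair $(s(z),J_{F'}(z))$ is within $2e_x$ of $(s_x,0)\in Y_x$, and it belongs to $Q'$.

**Points on an island.** Let $z\in S_i\cap\Omega$, and write $x=x_i$ and $y=\chi(z)$. Put $C_a=I+(a-1)\nu\nu^\top$ and

$$
B=A+\big[(a-1)A\nu+at\,w\big]\nu^\top=(A+tw\nu^\top)C_a .
$$

The difference $J_G(y)-B$ equals $J_F(y)-A$ in the general case and $(J_F(\psi(y))-A)T$ in the shear case. The points $y$ and $\psi(y)$ are within $3\beta$ of $z_i$. Hence, in both cases,

$$
\|J_G(y)-B\|\le e_x+O(\beta).
$$

If $t=t_\pm$, then $B=A_\pm C_a$. Otherwise, (6) gives $B-A_+C_a=\beta(t-t_+)w\nu^\top=O(\beta)$. The matrix $C=(1+\beta)^{-2}C_aJ_\chi(z)$ has norm at most one. Since $J_{F'}(z)=J_G(y)J_\chi(z)$, one choice of sign gives

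$$
\|J_{F'}(z)-A_\pm C\|\le e_x+O(\beta).
$$

Also $|s(z)-s_x|\le e_x+M\beta$. For small $\beta$, we conclude that $(s(z),J_{F'}(z))\in Q'$.

**The remaining bounds.** We have $|F'-F|=O(\beta)$, which is at most $1$ for small $\beta$. In the shear case, $\varphi=\psi\circ\chi$ satisfies $|\varphi-\mathrm{id}|\le2\beta\le1$ and, for small $\beta$,

$$
0<\det J_\varphi\le(1+2\beta)(1+\beta)^d\le1+\eta .
$$

The number $\beta$, the oscillations, the map $\chi$, the cutoffs and the number $n$ were chosen in that order, using only $R,Q,M,\eta$. The maps $F$ and $s$ and the set $\Omega$ determine only which element of the finite set $Q_0$, if any, is assigned to each island. The first and second derivatives of $F'$ are therefore bounded by a number $M'\ge M$ that depends only on $R,Q,M,\eta$. ∎

## E Proofs of the results in Section 3

### E.1 Transfers between singular values

For $b\in[0,\infty)^d$, indices $i\ne j$ and $\lambda\ge1$, a *transfer* is the replacement

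$$
(b_i,b_j)\longmapsto\big(\lambda\max(b_i,b_j),\ \lambda^{-1}\min(b_i,b_j)\big).
$$

Fix $\eta>0$. Let $R_m$ be the set of pairs $(s,A)$ for which at most $m$ transfers turn $\sigma(A)$ into a vector whose nonincreasing rearrangement is strictly below $(1+\eta)s$ in every coordinate. This property does not depend on the order in which the singular values are listed.

**Lemma E.1.** *Each $R_m$ is solid. For $m\ge1$, every pair in $R_m$ has a shear splitting in $R_{m-1}$. If $s_1\ge\dots\ge s_d>0$ and $\pi_j(A)\le s_1\cdots s_j$ for all $j$, then $(s,A)\in R_d$.*

*Proof.* Transfers and rearrangement are continuous and preserve coordinatewise order. Singular values are continuous, and $\sigma(AC)\le\sigma(A)$ when $\|C\|\le1$. Hence $R_m$ is solid.

For the second claim, a pair already in $R_{m-1}$ splits with $c=0$. Otherwise, let the first transfer have factor $\lambda$ and act on singular values $x\ge y$. Then $x>0$, since the transfer is nontrivial. Let $v$ and $\nu$ be the corresponding orthonormal right singular vectors, and take $c=\mu v$, where

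$$
\mu^2x^2=(\lambda^2-1)(x^2-y^2/\lambda^2)\ge0 .
$$

In singular bases for $A$, passing to $A(I\pm c\nu^\top)$ changes only the block $\operatorname{diag}(x,y)$, which becomes

$$
\begin{pmatrix}x&\pm\mu x\\0&y\end{pmatrix}.
$$

This block has determinant $xy$ and squared Frobenius norm $\lambda^2x^2+y^2/\lambda^2$. Its singular values are therefore $\lambda x$ and $y/\lambda$, so both new pairs lie in $R_{m-1}$.

For the last claim, start from $b=\sigma(A)$. We maintain two properties for every $l$: the inequality $b_1\cdots b_l\le s_1\cdots s_l$ holds, and $b_l$ lies between $\sigma_l(A)$ and $s_l$. If $b\le s$ fails, let $j$ be the first index with $b_j>s_j$. The first property gives an index $i<j$ with $b_i<s_i$. The second gives

$$
b_i\ge\sigma_i(A)\ge\sigma_j(A)\ge b_j>0.
$$

Apply the transfer with $\lambda=\min(s_i/b_i,\ b_j/s_j)$. The entries before position $j$ remain at most those of $s$, and the products with $l\ge j$ are unchanged. Both properties are thus preserved, and the number of indices with $b_l=s_l$ increases. After at most $d$ transfers we have $b\le s$. Since $s$ is nonincreasing and positive, $(s,A)\in R_d$. ∎

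### E.2 Proof of Theorem 3.1

**(i)** Fix $z\in\Omega$ and $j$, and put $A=J_F(z)$. We may assume $\sigma_j(A)>0$. Apply Lemma 2.1 to $F_n$ on a small ball $B(z,r)\subset\Omega$, with $y_0=F(z)$ and $e=\sup_{B(z,r)}|F_n-F|+O(r^2)$. Letting $n\to\infty$ gives

$$
\sup_{B(z,r)}s_1\cdots s_j\ge(1-O(r))^j\pi_j(A).
$$

Now let $r\to0$.

**(ii)** The closure $Q$ of $\{(s(z),J_F(z)):z\in\Omega\}$ is compact, and it lies in $R_d$ by Lemma E.1. Let $M>0$ bound the first two derivatives of $F$ and the Lipschitz constant of $s$. Put $\ell=r/d\le1$. Then $F$ is $(M,\ell)$-bounded and $s$ is $(M/\ell)$-Lipschitz.

Apply the shear case of Proposition 2.3 successively with $R=R_{d-1},\dots,R_0$. Each time, use the same $\ell$, the determinant tolerance $(1+\eta)^{1/d}-1$, and the decoder, compact set and bound produced by the previous step. Lemma E.1 supplies the splittings. None of the compact sets or bounds depends on $r$.

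The composition $\varphi$ of the $d$ diffeomorphisms satisfies $|\varphi-\mathrm{id}|\le r$ and $0<\det J_\varphi\le1+\eta$. The map $F\circ\varphi$ is $(M',r/d)$-bounded with $M'$ independent of $r$, so we may take $K=dM'$. Membership in $R_0$ gives (3).

**(iii)** Suppose that $g=\sigma_j(J_F(z))-(1+\eta)s_j(z)>0$ for some $z$ and $j$, and put $h=F'-F$. Singular values are 1-Lipschitz in the operator norm, so $|J_h(z)v|\ge g$ for some unit vector $v$. For small $r$, the segment from $z$ to $z+(4r/g)v$ lies in $\Omega$. Taylor's formula on this segment gives

$$
4r\le2r+\frac{8r^2}{g^2}\sup_\Omega\|D^2h\|.
$$

Hence $\sup_\Omega\|D^2F'\|\ge g^2/(4r)-\sup\|D^2F\|$, which is at least $g^2/(8r)$ for small $r$. ∎

### E.3 Proof of Theorem 3.2

Take the profile (1) and write $\sigma_i=\sigma_i(J_F(z))$. Given $\sigma_1\le\Lambda$, condition (V) is equivalent to

$$
\sum_{i\le j}\log(\sigma_i/\tau)\le k\log(\Lambda/\tau)\qquad(0\le j\le d),
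$$

with $\log0=-\infty$. Indeed, for $j>k$ this is the $j$-th inequality of (V), and for $j\le k$ both inequalities hold automatically. The maximum of the left side over $j$ is $\sum_i\log_+(\sigma_i/\tau)$. So (V) is equivalent to (b), and Theorem 3.1(i) shows that (a) implies (b).

Conversely, assume (b), take $\varphi$ from Theorem 3.1(ii), and set

$$
F'=\frac{F\circ\varphi+\eta F(0)}{1+\eta}.
$$

This decoder is regular and $\Delta$-valued, and $\sigma(J_{F'})\le s$ on $\Omega$. Moreover, $|F'-F|\le r\sup\|J_F\|+\eta\operatorname{diam}\Delta$. Letting $r,\eta\to0$ proves (a).

Under the two strict inequalities, every small $\eta$ satisfies

$$
(1+\eta)\sup_\Omega\|J_F\|\le\Lambda,\qquad d\log(1+\eta)\le\big(k-k_\Lambda(F)\big)\log(\Lambda/\tau).
$$

The calculation above then gives (V) for the profile $s/(1+\eta)$. Theorem 3.1(ii) yields $\sigma(J_{F\circ\varphi})\le s$ directly. ∎

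### E.4 Proof of Corollary 3.3

Let $f$ be the Gaussian density. The law of $\varphi_n^{-1}(Z)$ has density $f_n=(f\circ\varphi_n)\det J_{\varphi_n}$. Pointwise, $\limsup f_n\le f$. For large $n$, $f_n(z)$ is bounded by the integrable function $2\sup_{|y-z|\le1}f(y)$. Dominated convergence gives $\int(f_n-f)_+\to0$. Both densities have mass one, so $f_n\to f$ in $L^1$.

Applying $F\circ\varphi_n$ to both $\varphi_n^{-1}(Z)$ and $Z$ cannot increase total variation distance. This proves (i).

It also follows that $\det J_{\varphi_n}=f_n/(f\circ\varphi_n)\to1$ in $\gamma$-measure. Under the hypothesis of (ii),

$$
\prod_{j=1}^d\frac{\sigma_j(J_{F\circ\varphi_n})}{s_j}=\frac{\pi_d(J_F\circ\varphi_n)}{\pi_d(J_F)}\,\det J_{\varphi_n}\longrightarrow1
$$

in $\gamma$-measure on $\Omega$. Each factor on the left is at most $1+\eta_n$, so each tends to $1$ in measure. ∎

### E.5 Proof of Theorem 3.4

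Put $U_0=U$. Let $U_{m+1}$ be the set of matrices $A$ such that $A+t_\pm w\nu^\top\in U_m$ for some vectors $w,\nu$ and some $t_-<0<t_+$. These sets increase, and their union is $U^{lc}$.

By induction, each $U_m$ is open, because a splitting can be translated slightly. Also by induction, each is closed under right multiplication by contractions, because

$$
(A+t_\pm w\nu^\top)C=AC+t_\pm w(C^\top\nu)^\top .
$$

Thus each set $\mathbb R^d\times U_m$ is solid. By compactness, the closure of $J_F(\Omega)$ lies in some $U_m$. Apply the general case of Proposition 2.3 successively with $R=\mathbb R^d\times U_{m-1},\dots,\mathbb R^d\times U_0$, taking $s\equiv0$ and any $\ell\in(0,1]$. The result is a smooth map within $m\ell$ of $F$ whose Jacobian lies in $U$ throughout $\Omega$. Let $\ell\to0$. ∎
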